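# Weighing Greediness: A Comparison of Memoryless Learners on Finite Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi and Berwick modeled the Triggering Learning Algorithm (TLA) as a Markov chain. In a three-parameter example they found it slower than a blind random walk, which obeys neither its greediness constraint nor its single value constraint. We ask whether there is *any* parameter space in which greediness, on its own, pays. We assume that sentences are drawn independently, that the initial grammar is uniformly random, and that every wrong grammar fails with positive probability. Under these assumptions the answer is no. The reason is that the greedy chain, though not in general reversible, factors into two symmetric matrices. We obtain (1) a proof that greediness alone never lowers the mean or variance of the convergence time, or any eigenvalue of the chain; (2) the range of the mean convergence time, relative to the blind walk, for all three constrained learners on $n$ parameters, exact for each constraint alone and asymptotically exact for the TLA; (3) a proof that the TLA, averaged over the parametrizations of any family of languages, needs at least 3/8 as many sentences as the blind walk; and (4) a classification of the irreducible rules for drawing a new candidate grammar under which greediness never lowers the mean. On four or more grammars there are exactly three kinds: cyclic enumeration, uniform guessing, and one sporadic rule.

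## 1 Introduction: Four Learners on One Parameter Space

Gibson and Wexler ([1], GW) proposed that a child sets parameters under two constraints. She changes one parameter at a time, and she keeps a change only if it lets her parse the sentence she has just failed on. Niyogi and Berwick ([2], NB; see also [3, 4]) turned this proposal into a Markov chain and computed what happens when one or both constraints are dropped. In their example, the learner with no constraints was the fastest of the four.

One example leaves the matter open, and NB say as much. Sakas [5] later studied statistical models of ambiguity, and found that the TLA can do well when neighboring grammars have similar languages. This suggests that each constraint helps in some spaces and hurts in others. Greediness in particular looks as if it must sometimes help, since it never rejects the target and often rejects other candidates.

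Our central result is that this expectation is wrong. Used alone, neither constraint lowers the mean convergence time in any space. Used together, they can lower it exponentially.

Let us fix the model. There are $N=2^n$ grammars, with $n\ge2$, and we write $m=N-1$. One grammar $o$ is the *target* and the other $m$ are *wrong*. Sentences are drawn independently from a distribution $P$ on the target language. Every learner proceeds as follows.

- **[Start]** Adopt one of the $N$ grammars uniformly at random.
- **[Listen]** Receive a sentence. If the current grammar parses it, do nothing. Otherwise an *error* has occurred.
- **[Revise]** On an error, draw a *candidate* grammar. A *blind* learner adopts it. A *greedy* learner adopts it only if it parses the sentence.

| Candidate drawn uniformly from | Blind | Greedy |
|---|---|---|
| the $m$ other grammars | R (random walk) | G |
| the $n$ grammars one flip away | S | TLA |

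Let $T_X$ be the number of sentences that learner $X$ receives before it first holds the target. Let $B_s$ be the set of wrong grammars that fail on the sentence $s$, and put

$$\epsilon_h=P\{s: h\in B_s\},\qquad C_{hk}=P\{s: h,k\in B_s\},\qquad a_h=1/\epsilon_h .$$

We assume that $\epsilon_h>0$ for every wrong $h$, since otherwise none of the learners can leave $h$. Any list of sets $B_s$ comes from some family of languages, so we shall give examples by naming these sets.

### 1.1 The comparison

As the family of languages, the target and $P$ vary, the ratio $\mathbb E T_X/\mathbb E T_R$ ranges as follows (Theorems 1, 6 and 7).

| $X$ | Infimum | Supremum |
|---|---|---|
| G | $1$ | $2^{n-1}$ |
| S | $1$ | $\gamma_n=1+O(1/n)$ |
| TLA | $(1+O(1/n))\,2^{1-n}$ | $\infty$ |

Here $\gamma_n$ is an explicit constant, and the infinite entry is GW's local maxima problem. The entry that needs a new idea is the infimum for G.

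The closest general results that we know concern blind learners. Komarova and Rivin [6, 7] analyzed R, related its spectrum to the critical points of a polynomial with roots $\epsilon_h$, and compared it with a learner that never repeats a guess. Only the individual error rates enter there, whereas a greedy learner depends on all the overlaps $C_{hk}$.

The principle that rejecting moves slows a chain is due to Peskun [8]; see [9] for hitting times. Those results compare reversible chains with a common stationary distribution. Here greediness destroys reversibility and changes where the learner spends its time. Once Lemma 1 has restored symmetry, however, our use of the positive semidefinite order follows Peskun's.

## 2 Derivation of a Symmetric Form for the Greedy Chain

Vectors and matrices are indexed by the wrong grammars. We write $\mathbf 1$ for the vector of ones, $J=\mathbf 1\mathbf 1^{\top}$, and $X\preceq Y$ when $Y-X$ is positive semidefinite. Recall that this order is inherited by the ordered eigenvalues, and is reversed by inverting positive definite matrices.

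Let $K_R$ and $K_G$ be the transition matrices among the wrong grammars. For $h\ne k$,

$$K_R(h,k)=\frac{\epsilon_h}{m},\qquad K_G(h,k)=\frac{\epsilon_h-C_{hk}}{m}.$$

Both learners move from $h$ to the target with probability $\epsilon_h/m$.

**Example.** Take GW's three-parameter space with target grammar 5, and let $P$ be uniform on its twelve sentences. NB [2, Section 2] list the sentences that each grammar parses. Grammars 1 and 3 parse none of them. Grammars 2 and 6 parse the six without an adverb. Grammars 4 and 8 parse {S V, S V O, S Aux V}, and grammar 7 parses {S V, Adv S V}. Learner G can travel the cycle $4\to2\to7\to4$, but it can never move from 2 to 4. So its chain is not reversible, even among the wrong grammars.

Let $D=\operatorname{diag}(\epsilon_h)$, and let $\Lambda$ be the Laplacian with edge weights $C_{hk}$, so that

$$y^{\top}\Lambda y=\sum_{\{h,k\}}C_{hk}(y_h-y_k)^2,\qquad \Lambda\mathbf 1=0 .$$

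Define

$$M_R=D,\qquad M_G=D-\Lambda/N,\qquad \Delta=NI-J .$$

The matrix $\Delta$ has eigenvalues $1$ and $N$. It satisfies $\Delta\mathbf 1=\mathbf 1$ and $\Delta^{-1}=(I+J)/N$.

**Lemma 1.** *For $X\in\{R,G\}$ we have $m(I-K_X)=M_X\Delta$. Moreover $D/N\preceq M_G\preceq D$. Consequently the symmetric matrices $A_X=\frac1m\Delta^{1/2}M_X\Delta^{1/2}$ satisfy*

$$\Delta^{1/2}K_X\Delta^{-1/2}=I-A_X,\qquad 0\preceq A_G\preceq A_R\preceq \tfrac Nm I .$$

*These statements do not require $\epsilon_h>0$. When every $\epsilon_h>0$, both $M_X$ and $A_X$ are positive definite.*

**Proof.** The matrix $D\Delta$ has diagonal entries $m\epsilon_h$ and off-diagonal entries $-\epsilon_h$. This is the identity for R.

Greediness removes probability $C_{hk}/m$ from each of the moves $h\to k$ and $k\to h$, and returns it to the diagonal. So $K_G=K_R+\Lambda/m$. Since $\Lambda\Delta=N\Lambda$, we get

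$$m(I-K_G)=D\Delta-\Lambda=M_G\Delta .$$

Write $\mathbf 1_B$ for the indicator of a set $B$, and $I_B=\operatorname{diag}(\mathbf 1_B)$. The sentence $s$ contributes $P(s)\big(|B_s|I_{B_s}-\mathbf 1_{B_s}\mathbf 1_{B_s}^{\top}\big)$ to $\Lambda$. Hence

$$M_G=\sum_s P(s)\left[\Big(1-\frac{|B_s|}{N}\Big)I_{B_s}+\frac1N\mathbf 1_{B_s}\mathbf 1_{B_s}^{\top}\right].\tag{1}$$

As $|B_s|\le N-1$, this gives $M_G\succeq D/N$. As $\Lambda\succeq0$, we have $M_G\preceq D$. The remaining claims follow by conjugation, using $D\preceq I$ and $\Delta\preceq NI$. ∎

So the greedy chain has real eigenvalues. More is true: the change of basis is the same for both learners, and it fixes $\mathbf 1$. For a uniformly random start this gives

$$\Pr[T_X>t]=\frac1N\mathbf 1^{\top}K_X^t\mathbf 1=\frac1N\mathbf 1^{\top}(I-A_X)^t\mathbf 1 .\tag{2}$$

## 3 Convergence Times for the Greedy Learner

NB measure convergence by the mean and standard deviation of the absorption time, by eigenvalues, and by the learning curve. We take these in turn.

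### 3.1 Moments of the absorption time

**Lemma 2.** *For $X\in\{R,G\}$ let $\xi=\frac mN M_X^{-1}\mathbf 1$. Then $\xi_h$ is the expected number of sentences received while holding $h$. Writing $\mathbb E_h$ for a start at $h$,*

$$\mathbb E T_X=\sum_k\xi_k,\qquad \mathbb E_hT_X=\xi_h+\mathbb E T_X,\qquad \operatorname{Var}T_X=2\sum_k\xi_k^2+(\mathbb E T_X)^2-\mathbb E T_X .$$

**Proof.** By Lemma 1, $(I-K_X)^{-1}=m\Delta^{-1}M_X^{-1}$. The expected occupation times form the row vector $\frac1N\mathbf 1^{\top}(I-K_X)^{-1}=\xi^{\top}$. The mean absorption times form the column vector $(I-K_X)^{-1}\mathbf 1=(I+J)\xi$. Finally,

$$\mathbb E\,\frac{T_X(T_X+1)}2=\frac1N\mathbf 1^{\top}(I-K_X)^{-2}\mathbf 1=\xi^{\top}(I+J)\xi .\qquad∎$$

For R we have $M_R^{-1}\mathbf 1=a$, which gives the familiar formula $\mathbb E T_R=\frac mN\sum_h a_h$. For G, put $x=M_G^{-1}\mathbf 1$. By Lemma 2, $x\ge0$. The next lemma says that $x$ weakly majorizes $a$.

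**Lemma 3.** *For every nondecreasing convex function $\varphi$ on $[0,\infty)$,*

$$\sum_h\varphi(x_h)\ \ge\ \sum_h\varphi(a_h).$$

**Proof.** By (1), we can write

$$M_G=\sum_U \frac{c_U}{|U|}\,\mathbf 1_U\mathbf 1_U^{\top},$$

where $U$ runs over nonempty sets of wrong grammars and $c_U\ge0$. Since $M_G\mathbf 1=D\mathbf 1$, we have $\sum_{U\ni h}c_U=\epsilon_h$.

Let $y_U$ be the average of $x$ over $U$. The equation $M_Gx=\mathbf 1$ reads

$$a_h=\sum_{U\ni h}\frac{c_U}{\epsilon_h}\,y_U ,$$

and the right side is a convex combination. The function $u\varphi(u)$ is convex, because $u$ and $\varphi(u)-\varphi(0)$ are both nonnegative, nondecreasing and convex. We now apply Jensen's inequality twice, first to $\varphi$ and then to $u\varphi(u)$:

$$
\begin{aligned}
\sum_h\varphi(x_h)&=\sum_h\varphi(x_h)(M_Gx)_h=\sum_Uc_U\,y_U\sum_{h\in U}\varphi(x_h)\\
&\ge\sum_Uc_U|U|\,y_U\varphi(y_U)=\sum_h\epsilon_h\sum_{U\ni h}\frac{c_U}{\epsilon_h}\,y_U\varphi(y_U)\\
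&\ge\sum_h\epsilon_h\,a_h\varphi(a_h)=\sum_h\varphi(a_h).\qquad∎
\end{aligned}
$$

**Theorem 1.** *For every family of languages, every target and every $P$ with all $\epsilon_h>0$,*

$$\mathbb E T_R\le\mathbb E T_G\le\frac N2\,\mathbb E T_R,\qquad \operatorname{Var}T_R\le\operatorname{Var}T_G,\qquad \max_h\mathbb E_hT_R\le\max_h\mathbb E_hT_G .$$

*The constants $1$ and $N/2$ are best possible.*

**Proof.** Apply Lemma 3 with $\varphi(u)=u$, with $\varphi(u)=u^2$, and with $\varphi(u)=\max(u-\max_hx_h,\,0)$. We find that the sum, the sum of squares and the maximum of $x$ are at least those of $a$. Lemma 2 now gives the three lower bounds. For the variance we also use that $u^2-u$ increases for $u\ge1/2$, and that $\mathbb E T_R\ge m^2/N>1/2$.

For the upper bound, (1) shows that $M_G$ has nonnegative entries and that $M_G(h,h)\ge2\epsilon_h/N$. Row $h$ of $M_Gx=\mathbf 1$ therefore gives $x_h\le Na_h/2$.

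The ratio of the means is 1 when all $C_{hk}$ vanish. For the other extreme take two sentences. The first has probability $\eta$ and is failed by every wrong grammar. The second is failed by every wrong grammar except $h$. Row $h$ now reads

$$2x_h+\sum_{k\ne h}x_k=N/\eta ,$$

and $x_k\le N/2$ for $k\ne h$. As $\eta\to0$ we get $\sum_kx_k\sim N/(2\eta)$, while $\sum_k a_k\sim1/\eta$. ∎

**Example, continued.** In the space above, the values are as follows.

| Grammars | 1, 3 | 2, 6 | 4, 8 | 7 |
|---|---|---|---|---|
| $a_h$ | 1 | 2 | 1.333 | 1.2 |
| $x_h$ | 0.375 | 3.920 | 1.012 | 0.974 |

So $\mathbb E T_R\approx8.63$ and $\mathbb E T_G\approx10.14$. Greediness does keep the learner out of the bad grammars. But it nearly doubles the time spent in the two best wrong grammars, where errors are rarest, and only an error can lead to the target. Theorem 1 says that the saving never exceeds the loss.

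**Remark.** The theorem covers a random start and the worst start, but not every particular start. Suppose the only nonzero overlap is $C_{hk}=c$. To first order in $c$, greediness changes $\mathbb E_hT$ by

$$\frac{mc}{N^2}(a_h-a_k)(2a_h-a_k),$$

which is negative when $a_k/2<a_h<a_k$.

### 3.2 Eigenvalues and convergence curves

For $0<\beta<1$, the number $\mathbb E\beta^{T}$ is the probability of converging within a critical period of geometrically distributed length.

**Theorem 2.** *Under the assumptions of Theorem 1:*

1. *For every $j$, the $j$-th largest eigenvalue of $K_G$ is at least that of $K_R$.*
2. *For every $0<\beta<1$, $\ \mathbb E\beta^{T_G}\le\mathbb E\beta^{T_R}$.*
3. *For every $t\ge1$, $\ \Pr[T_G\le t]\le1.3\,\frac{m}{m-1}\Pr[T_R\le t]$.*

**Proof.** Part 1 is immediate from Lemma 1. For part 2, equation (2) gives

$$\frac{1-\mathbb E\beta^{T_X}}{1-\beta}=\sum_{t\ge0}\beta^t\Pr[T_X>t]=\frac1N\mathbf 1^{\top}\big((1-\beta)I+\beta A_X\big)^{-1}\mathbf 1 .$$

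The right side is at least as large for G, because $A_G\preceq A_R$.

For part 3, put

$$f(\lambda)=1-(1-\lambda)^t,\qquad \psi(\lambda)=\frac{t\lambda}{1+(t-1)\lambda}.$$

Then $\Pr[T_X\le t]=\frac1N+\frac1N\mathbf 1^{\top}f(A_X)\mathbf 1$. Also $\psi(A_G)\preceq\psi(A_R)$, since inversion reverses the order. So it suffices to show that $1-1/m\le f/\psi\le1.3$ on $(0,N/m]$. With $q=1-\lambda$,

$$\frac f\psi=1+\frac1t\sum_{j=1}^tq^j-q^t .$$

Case I: $0\le q<1$. Put $v=q^{t/2}$. Then

$$v^2\le\frac1t\sum_{j=1}^tq^j\le\int_0^1v^{2r}\,dr\le\frac{1+4v+v^2}6 .$$

The last step holds because Simpson's rule overestimates when the fourth derivative is nonnegative. Hence $1\le f/\psi\le1+(1+4v-5v^2)/6\le1.3$.

Case II: $-1/m\le q<0$. For $t=1$ the ratio is 1. For $t\ge2$ we have $\sum_jq^j\in[q,0]$, so the ratio lies between $1-\frac1{2m}-\frac1{m^2}$ and $1+\frac1{m^2}$. This suffices, as $m\ge3$. ∎

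We can also say exactly when greediness is harmless.

**Theorem 3.** *Suppose that $\epsilon_h=\epsilon_k$ whenever $C_{hk}>0$. Then $T_G$ and $T_R$ have the same distribution. In every other case, G has strictly larger mean, variance and leading eigenvalue, and $\Pr[T_G\le t]<\Pr[T_R\le t]$ for all sufficiently large $t$.*

**Proof.** Consider the vectors whose $h$-th entry depends only on $\epsilon_h$. They form a subspace that contains $\mathbf 1$ and is preserved by $K_R$. Under the stated condition $\Lambda$ annihilates this subspace. So $K_G^t\mathbf 1=K_R^t\mathbf 1$ for all $t$.

Now suppose the condition fails. Then $a^{\top}\Lambda a>0$, and expanding $(x-a)^{\top}M_G(x-a)\ge0$ gives

$$\sum_hx_h\ \ge\ \sum_ha_h+\frac1N\,a^{\top}\Lambda a .$$

So the mean is strictly larger. By Lemmas 2 and 3, so is the variance.

Let $v>0$ be the Perron vector of $K_R$, with eigenvalue $\rho_R<1$, and put $y=\Delta v$. Lemma 1 gives $\epsilon_hy_h=m(1-\rho_R)v_h$, so $y>0$. Substituting $Nv_h=y_h+\sum_kv_k$,

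$$\frac{N\epsilon_h}{m(1-\rho_R)}=1+\frac{\sum_kv_k}{y_h}.$$

Thus $y_h\neq y_k$ whenever $\epsilon_h\ne\epsilon_k$, and so $y^{\top}\Lambda y>0$. The eigenvector $z=\Delta^{1/2}v$ of $A_R$ then satisfies

$$z^{\top}(A_R-A_G)z=\frac{y^{\top}\Lambda y}{mN}>0 .$$

Hence the leading eigenvalue $\rho_G$ of $K_G$ exceeds $\rho_R$. Finally, $\mathbf 1^{\top}K_G^t\mathbf 1\ge\rho_G^t$ because $K_G$ is nonnegative, while $\mathbf 1^{\top}K_R^t\mathbf 1\le m\rho_R^t$ by (2). ∎

### 3.3 Correlated and ordered input

Speech to children comes in bursts on a topic. Suppose that topics follow a finite, stationary, reversible Markov chain with transition matrix $Q$. Given the topics, sentences are drawn independently, from a distribution $P_c$ on the target language during topic $c$. We assume that $Q$ has no negative eigenvalue. This holds, for instance, if every topic is kept with probability at least 1/2.

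**Theorem 4.** *For such input and a uniformly random start, $\mathbb E T_G\ge\mathbb E T_R$, and $\mathbb E\beta^{T_G}\le\mathbb E\beta^{T_R}$ for all $0<\beta<1$.*

**Proof.** Let $\pi$ be the stationary law of the topics, and work in $\ell^2(\pi)\otimes\mathbb R^m$. Let $\mathcal K_X$ be block diagonal, with block $c$ equal to the matrix $I-A_X$ built from $P_c$. Put

$$\mathcal B_X=(Q^{1/2}\otimes I)\,\mathcal K_X\,(Q^{1/2}\otimes I).$$

The change of basis in Lemma 1 is the same for every topic, and $Q^{1/2}$ fixes constants. Summing over sequences of topics therefore gives $\Pr[T_X>t]=\frac1N\langle\mathbf 1,\mathcal B_X^t\mathbf 1\rangle$.

Both $\mathcal B_X$ are self-adjoint contractions, and $\mathcal B_G\succeq\mathcal B_R$. Hence $(I-\beta\mathcal B_G)^{-1}\succeq(I-\beta\mathcal B_R)^{-1}$. This gives the second claim as in Theorem 2, and letting $\beta\uparrow1$ gives the first. ∎

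**Remark.** Some assumption on the input is needed for the second claim. Take a text that begins with three sentences whose failure sets are $\{h\},\{h,k\},\{k\}$, and continues with a sentence that every grammar parses. The first sentence empties $h$ and leaves probability $1/m$ at $k$. On the second, R moves probability $1/m^2$ from $k$ to $h$, where G keeps it at $k$. On the third, G therefore gains $1/m^3$ in its probability of converging.

## 4 What Greediness Buys: An Aside

The same inequality has a favorable reading when the input is noisy. Suppose that no grammar parses everything, so that $\epsilon_h>0$ for all $N$ grammars. There is then no target, and we ask how often the learner errs in the long run.

**Theorem 5.** *Every stationary distribution $\pi$ of G satisfies $\sum_h\pi_h\epsilon_h\le N/\sum_ha_h$. The right side is the stationary error rate of R.*

**Proof.** Index the matrices by all $N$ grammars. As in Lemma 1, $m(I-K_G)=M_G(NI-J)$ and $0\preceq M_G\preceq D$. Stationarity gives $M_G\pi=c\mathbf 1$, where $Nc=\sum_h\pi_h\epsilon_h>0$. By the Cauchy–Schwarz inequality,

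$$\Big(c\sum_ha_h\Big)^2=(a^{\top}M_G\pi)^2\le(a^{\top}M_Ga)(\pi^{\top}M_G\pi)\le c\sum_ha_h .$$

So $c\le1/\sum_h a_h$. For R, the equation $D\pi=c\mathbf 1$ gives equality. ∎

Greediness is thus a device for making fewer errors. For a learner that can reach the target only by making one, that is a cost.

## 5 Other Ways of Choosing a Candidate

We return to the assumptions of Section 1.

### 5.1 The single value constraint alone

**Theorem 6.** *We have*

$$1\le\frac{\mathbb E T_S}{\mathbb E T_R}\le\gamma_n:=\frac{2^{n-1}}{2^n-1}\sum_{i=0}^{n-1}\binom{n-1}{i}^{-1},$$

*and both bounds are best possible.*

**Proof.** The successive hypotheses of S form a simple random walk on the cube, and each stay at $h$ lasts $a_h$ sentences on average. The Green matrix of this walk, stopped at the target, is symmetric. So the expected number of visits to $h$, summed over all starts, equals the mean time $H_h$ for the walk to reach the target from $h$. Thus

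$$N\,\mathbb E T_S=\sum_hH_ha_h,\qquad\text{whereas}\qquad N\,\mathbb E T_R=\sum_hm\,a_h .$$

By the standard birth-and-death calculation, the walk takes $\sum_{j>i}\binom nj\big/\binom{n-1}i$ steps on average to pass from distance $i+1$ to distance $i$. So $H_h$ increases with distance and equals $m$ at distance 1. Pairing the terms $i$ and $n-1-i$ shows that it equals $m\gamma_n$ at distance $n$. Letting a single $a_h$ dominate approaches either bound. ∎

For three parameters, $\gamma_3=10/7$.

### 5.2 Both constraints together

It is well understood that the two constraints can cooperate (compare [5]). Take $n$ equally likely sentences, the $i$-th failed by exactly the grammars with parameter $i$ wrong. The TLA never spoils a parameter, and it corrects each wrong one with probability $1/n^2$ per sentence. So $\mathbb E T_{\rm TLA}\le n^2(1+\ln n)$, while $\mathbb E T_R\ge m^2/N$. We now determine how large the gain can be.

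**Theorem 7.** *The infimum of $\mathbb E T_{\rm TLA}/\mathbb E T_R$ lies between $\big(2-\frac1n\big)/m$ and $\big(2+\frac2{n-1}\big)/m$. The ratio can also be infinite.*

**Proof.** For the lower bound we count only the waits for the first two errors. From a wrong start $h$, the first wait has mean $a_h$. A wrong candidate $k$ is then rejected with probability $C_{hk}a_h$. Writing $k\sim h$ for neighbors, the second wait has mean

$$\frac1n\sum_{k\sim h,\ k\ne o}\big[a_k+C_{hk}a_h(a_h-a_k)\big].$$

Sum over $h$. The terms involving $C_{hk}$ pair up into $C_{hk}(a_h-a_k)^2\ge0$, and each $k$ has at least $n-1$ wrong neighbors. So $N\,\mathbb E T_{\rm TLA}\ge(2-1/n)\sum_ha_h$.

For the upper bound take sentences $s_1,\dots,s_n$. A grammar at distance $d<n$ from the target fails exactly $s_1,\dots,s_d$. The grammar at distance $n$, which we call the trap, fails only $s_n$. Give $s_n$ probability $\eta$, give each of $s_1,\dots,s_{n-2}$ probability $\delta$, and give the rest to $s_{n-1}$.

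From distance $n-2$ or less the learner only moves inward. A move from distance $n-1$ enters the trap with some probability $p$, and $p\to1/n$ as $\delta,\eta\to0$. The expected number of stays in the trap, summed over all starts, is $(1+np)/(1-p)$. Each stay lasts $1/\eta$ sentences on average. For fixed $\delta$, the expected time spent elsewhere is bounded as $\eta\to0$, and $N\,\mathbb E T_R\sim m/\eta$. Letting $\eta\to0$ and then $\delta\to0$, the ratio tends to $2n/((n-1)m)$.

Finally, if the only sentence is one that every wrong grammar fails, the TLA cannot move from distance 2. ∎

Such gains require a well-chosen parametrization. To see this, let $T_E$ be the convergence time of blind enumeration [10] in a uniformly random order. It is a sum of independent geometric variables, with parameter $\epsilon_k$ for each $k$ that precedes the target. So $\mathbb E T_E=\frac12\sum_ka_k$, as in [7].

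**Theorem 8.** *Fix the languages, the target and $P$, and assign the $N$ parameter settings to the $N$ grammars uniformly at random. Averaged over this assignment,*

$$\mathbb E T_{\rm TLA}\ge\tfrac34\,\mathbb E T_E\ge\tfrac38\,\mathbb E T_R,\qquad \Pr[T_{\rm TLA}\le t]\le\Pr[T_E\le2t]\quad\text{for all }t.$$

**Proof.** We generate the assignment as the learner runs. Draw a uniform ordering $k_1,\dots,k_N$ of the grammars. Give $k_1$ to the starting setting, and give $k_i$ to the $i$-th distinct setting that is held or proposed. This yields a uniform assignment, because the choice of the next new setting depends only on the grammars already placed. Condition on the ordering.

For each $k_i$ that precedes the target, let $Y_i$ be the number of sentences from its first appearance until the next error. Put $Y_i=\infty$ if it never appears. These intervals are disjoint and come before convergence, so $T_{\rm TLA}\ge\sum_iY_i$.

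The variable $Y_1$ is geometric with parameter $\epsilon_{k_1}$. For $i>1$, suppose that $k=k_i$ is first proposed while the learner holds $h$. Condition on the history up to that moment, omitting the identity of the sentence that caused the error. The candidate is rejected with probability $r=C_{hk}/\epsilon_h$. So $Y_i$ is geometric with parameter $\epsilon_h$ with probability $r$, and with parameter $\epsilon_k$ otherwise.

If $\epsilon_h\le\epsilon_k$, then $Y_i$ stochastically dominates a geometric variable with parameter $\epsilon_k$. Otherwise put $u=\epsilon_k/\epsilon_h$, so that $r\le u<1$ and $u\ge\epsilon_k$. The conditional mean of $Y_i$ is

$$a_k\big(1-r(1-u)\big)\ge a_k\big(1-u(1-u)\big)\ge\tfrac34a_k .$$

The average parameter is $\epsilon_k+r(\epsilon_h-\epsilon_k)\le\epsilon_k(2-u)\le1-(1-\epsilon_k)^2$. By Jensen's inequality, $Y_i>j$ has conditional probability at least $(1-\epsilon_k)^{2j}$.

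In all cases, then, given the earlier $Y$'s, the variable $Y_i$ has mean at least $\frac34a_k$, and $2Y_i$ dominates a geometric variable with parameter $\epsilon_k$. Summing over $i$ and averaging over the ordering gives both claims. ∎

### 5.3 Arbitrary candidate rules

Is the single value constraint special in making greediness useful? We show that almost any rule does so.

In this section $N\ge4$ need not be a power of 2. A *candidate rule* is an irreducible stochastic $N\times N$ matrix $W$ with zero diagonal. On an error at $h$, the candidate is $k$ with probability $W_{hk}$. We say that greediness is *useless for $W$* if the greedy learner's mean convergence time, from a uniform start, is at least the blind learner's. This must hold for every target, every family of languages and every $P$ with all $\epsilon_h>0$.

**Theorem 9.** *Greediness is useless for $W$ if and only if one of the following holds.*

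1. *$W$ steps through the grammars in a fixed cyclic order.*
2. *$W$ draws uniformly from the other grammars.*
3. *One grammar has weight $N-2$, all the others have weight $N-1$, and $W$ draws from the other grammars in proportion to their weights.*

**Proof.** ($\Leftarrow$) Under rule 1 both learners pass through the same grammars. The greedy learner leaves each of them with no greater probability per sentence, so it is no faster.

Rules 2 and 3 have the form $W_{hk}=\nu_k/(1-\nu_h)$ for $k\ne h$, where $\nu$ is a positive probability vector. Consider any rule of this form. Restrict all vectors to the wrong grammars, and put

$$d_h=\nu_h(1-\nu_h),\qquad b_h=1+m\nu_h/\nu_o .$$

Let $\Lambda_\nu$ be the Laplacian with weights $\nu_h\nu_kC_{hk}$. Let $M$ be $\operatorname{diag}(\nu_h\epsilon_h)$ for the blind learner and $\operatorname{diag}(\nu_h\epsilon_h)-\Lambda_\nu$ for the greedy one. Both are positive definite, because

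$$y^{\top}\Lambda_\nu y\le\sum_sP(s)\,\nu(B_s)\sum_{h\in B_s}\nu_hy_h^2\le(1-\nu_o)\sum_h\nu_h\epsilon_hy_h^2 .$$

Comparing entries as in Lemma 1, the learner's transition matrix $K$ satisfies

$$\operatorname{diag}(d)(I-K)=M(I-\mathbf 1\nu^{\top}).$$

Since $(I-\mathbf 1\nu^{\top})^{-1}=I+\mathbf 1\nu^{\top}/\nu_o$, we obtain

$$\mathbf 1^{\top}(I-K)^{-1}=b^{\top}M^{-1}\operatorname{diag}(d),\qquad N\,\mathbb E T=b^{\top}M^{-1}d .\tag{3}$$

If $b$ is proportional to $d$, the last expression is a positive multiple of a quadratic form in $M^{-1}$. Subtracting $\Lambda_\nu$ from $M$ cannot then decrease it.

Under rule 2 both vectors are constant. The same is true under rule 3 when the target is the lighter grammar. For any other target, $b$ equals $m+1$ at the ordinary grammars and $m$ at the lighter one. The total weight is $m^2+m-1$, so the corresponding entries of $d$ are proportional to $m(m^2-1)$ and $(m-1)m^2$. These are also in the ratio $(m+1):m$.

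($\Rightarrow$) Suppose that greediness is useless for $W$. Fix distinct $h,k$ and a target $o\ne h,k$. Let $W'$ be the restriction of $W$ to the wrong grammars, and put $\Gamma=(I-W')^{-1}$ and $g^{\top}=\mathbf 1^{\top}\Gamma$. Note that $g>0$.

Choose any $a>0$ with $\sum_j1/a_j\le1$. For each wrong $j$, take a sentence failed only by $j$. Add one sentence of small probability $c$ that is failed by exactly $h$ and $k$, and one that every grammar parses. Choose the probabilities so that $\epsilon_j=1/a_j$.

The blind learner has $I-K=D(I-W')$, whatever the value of $c$. Writing $e_j$ for the unit vectors, greediness adds

$$c\,(W_{hk}e_h-W_{kh}e_k)(e_h-e_k)^{\top}$$

to $K$. The derivative of $\mathbf 1^{\top}(I-K)^{-1}\mathbf 1$ at $c=0$ must be nonnegative. That is,

$$\big(g_hW_{hk}\,a_h-g_kW_{kh}\,a_k\big)\cdot(e_h-e_k)^{\top}\Gamma a\ \ge\ 0 .\tag{4}$$

By homogeneity, (4) holds for all $a>0$. Call $k$ a *successor* of $h$ if $W_{hk}>0$.

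Case I: $W_{hk}>0=W_{kh}$. Then (4) forces $\Gamma_{hk}\ge\Gamma_{kk}$. The ratio $\Gamma_{hk}/\Gamma_{kk}$ is the probability that the chain $W$, started at $h$, reaches $k$ before $o$. So $W_{ho}=0$. As $o$ was arbitrary, $k$ is the only successor of $h$.

Case II: $W_{hk}>0$ and $W_{kh}>0$. The first factor in (4) changes sign across a hyperplane that meets the positive orthant. The second factor is linear and must vanish there, so it is a multiple of the first:

$$(e_h-e_k)^{\top}\Gamma=\kappa\,(g_hW_{hk}e_h-g_kW_{kh}e_k)^{\top}.$$

Here $\kappa\ne0$, since $\Gamma$ is invertible. Multiply on the right by $I-W'$. The coordinates other than $h$ and $k$ give

$$g_hW_{hk}W_{hj}=g_kW_{kh}W_{kj}\tag{5}$$

for wrong $j\ne h,k$. The sum of all coordinates gives (5) for $j=o$. In particular $h$ and $k$ have the same successors outside $\{h,k\}$. By irreducibility there is at least one.

If Case II never occurs, every grammar has a single successor, and irreducibility gives rule 1.

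Suppose instead that some $h$ belongs to a two-way pair. Then $h$ has at least two successors, so by Case I all its outgoing arcs are two-way. Its successors therefore belong to two-way pairs as well. By irreducibility every arc is two-way. By (5), two distinct successors of a grammar are successors of each other. Hence $W_{hk}>0$ for all $h\ne k$.

By (5), the ratio $r_{hk}=W_{hj}/W_{kj}$ does not depend on $j\ne h,k$. For distinct $h,k,l$, taking $j$ to be a fourth grammar gives $r_{hk}r_{kl}=r_{hl}$. So $r_{hk}=c_h/c_k$ for some positive numbers $c_h$, and $W_{hj}=c_h\nu_j$ for $j\ne h$. We scale so that $\sum_j\nu_j=1$. The row sums then give $c_h=1/(1-\nu_h)$.

We may now use (3). Applied to the blind learner with all $\epsilon_h=1$, it gives $g_h=b_hd_h/\nu_h$. So (5) becomes $b_h/d_h=b_k/d_k$, which rearranges to

$$(\nu_k-\nu_h)\big[\nu_o(1-\nu_h-\nu_k)-m\,\nu_h\nu_k\big]=0\qquad\text{for all distinct }h,k,o.\tag{6}$$

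If $\nu$ is constant we have rule 2. Otherwise take $\nu_h\ne\nu_k$. By (6), the remaining $N-2\ge2$ grammars share a value $v$. One of $\nu_h,\nu_k$ differs from $v$, say $\nu_h$. Applying (6) to $h$ and one of the remaining grammars shows that $\nu_k=v$. Then $1-\nu_h-\nu_k=(m-1)v$, and (6) gives $\nu_h=(m-1)v/m$. This is rule 3. ∎

For $n\ge2$ the single value rule is not on this list, in agreement with Theorem 7.

## 6 Conclusion and Open Questions

NB found that the unconstrained walk beats the learners with just one constraint. For the mean convergence time from a random start, we have shown that this owes nothing to their choice of grammars. Neither learner beats the walk in any space, for any target or any distribution of sentences. An argument from speed for GW's constraints must therefore defend them as a pair. By Theorem 8, it must also appeal to how the parameters are laid over the languages.

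Two questions remain. First, we have not proved that the convergence curve of G lies below that of R at *every* time. We have proved this for geometric deadlines, for all sufficiently late times, and up to the factor $1.3\,m/(m-1)$ at all times. We conjecture that the factor can be replaced by 1.

Second, we do not know the best constant in Theorem 8. If 3/8 can be replaced by 1, then for every family of languages the TLA is, on average over parametrizations, no faster than blind guessing.
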